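# The density of states in the random-matrix model of billiards with point scatterers: time-reversal symmetry, its partial breaking, and rational Dyson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean density of states of Stöckmann's Gaussian model of a billiard with $N$ levels and $L$ point scatterers is calculated without assuming that time-reversal symmetry is fully broken. For $N\ge2$, any $L$, individual real couplings and any degree of symmetry breaking, the generating function is an absolutely convergent double integral. If the symmetry is intact, the density equals the known unitary density for $N-1$ levels plus one explicit term. For rational Dyson index $\beta=2p/q$ and $N\ge q$, the mean resolvent is reduced to a $q$-fold integral. For $\beta=1$, equal couplings and fixed $L-N$ of either sign, the limiting density near zero energy is obtained in the strong coupling crossover.

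## 1. Motivation

Microwave cavities with randomly placed scatterers give direct access to the spectra and wave functions of disordered systems (Kudrolli *et al* 1995, Stöckmann *et al* 2001). Such cavities are normally invariant under time reversal. Magnetic elements break the invariance, but in general only in part.

The exact theory covers the opposite situation. Stöckmann (2002) described the empty billiard by an $N\times N$ matrix from the Gaussian unitary ensemble, and the wave functions at $L$ equal scatterers by complex Gaussian variables. He obtained the density of states for all $N$ and $L$, and found an abrupt change at $L=N$ for strong coupling. Guhr and Stöckmann (2004) added all correlation functions, again for fully broken symmetry. The time-reversal invariant case was left as an open problem at the end of the first paper.

Several neighbouring results are known.

- Without scatterers, the transition from orthogonal to unitary symmetry was solved by Pandey and Mehta (1983). Shamis (2013) treated its density of states by supersymmetry.
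- Without the kinetic term, and for positive couplings, the invariant model is a real correlated Wishart ensemble. Recher *et al* (2010) expressed its density by twofold integrals.
- Kieburg *et al* (2009) represented the level density of any orthogonally or symplectically invariant ensemble by an integral over supermatrix eigenvalues involving a differential operator. Ensembles with partly broken symmetry lie outside that class.
- For even Dyson index, the densities of the pure Gaussian and Laguerre ensembles are integrals of fixed dimension (Baker and Forrester 1997).

Here we extend Stöckmann's formula to every degree of symmetry breaking and to unequal couplings (theorem 1). For intact symmetry the result collapses to a short expression (theorem 2). We then treat every rational Dyson index (theorem 3), and the neighbourhood of $L=N$ for intact symmetry (theorem 4). To our knowledge these formulas are new.

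## 2. The model

Consider the $N\times N$ Hamiltonian

$$H=H_0+\sum_{l=1}^L\lambda_l\,\psi_l\psi_l^\dagger ,\tag{2.1}$$

with real couplings $\lambda_l$ and independent $H_0,\psi_1,\dots,\psi_L$. The Hermitian matrix $H_0$ is centred Gaussian with

$$\langle (H_0)_{ab}(H_0)_{cd}\rangle=v\,(\delta_{ad}\delta_{bc}+\tau\,\delta_{ac}\delta_{bd}),\qquad v\ge0,\quad 0\le\tau\le1 .\tag{2.2}$$

The vector $\psi_l$ contains the wave function amplitudes at the $l$th scatterer. Its components are independent centred complex Gaussian variables with

$$\langle|\psi_{la}|^2\rangle=1,\qquad\langle\psi_{la}^2\rangle=r_l,\qquad 0\le r_l\le1 .\tag{2.3}$$

These are the interpolations of Pandey and Mehta (1983) and of Życzkowski and Lenz (1991). Stöckmann's case is $\tau=r_l=0$, $\lambda_l=\lambda$, $v=N/\pi^2$. For $\tau=r_l=1$ the matrix $H$ is real, and time-reversal symmetry is intact.

For $\operatorname{Im}z>0$ and $w\in\mathbb C$ put

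$$Z(z,w)=\left\langle\frac{\det(w-H)}{\det(z-H)}\right\rangle,\qquad G(z)=\left\langle\operatorname{Tr}\frac1{z-H}\right\rangle=-\partial_zZ\big|_{w=z}.\tag{2.4}$$

The mean density of states is

$$\rho(E)=-\frac1\pi\operatorname{Im}G(E+i0).\tag{2.5}$$

For $v>0$ our expressions for $G$ are entire in $z$, so one may simply put $z=E$. For $v=0$ the limit is a weak limit of measures.

We abbreviate $\kappa_l=i\lambda_l$ and introduce

$$g_w(s)=\frac{e^{iws-vs^2/2}}{\prod_l(1+\kappa_ls)},\qquad \frac1{g_w(t)}=\sum_{k\ge0}c_kt^k,\qquad f(s)=s^{N-1}g_w(s).\tag{2.6}$$

The $c_k$ are polynomials in $w$. Powers of $g_w$ are defined through $\log g_w=iws-vs^2/2-\sum_l\log(1+\kappa_ls)$, with principal logarithms.

## 3. The $x$ and $\xi$ integrations

Let $N\ge2$. We write the denominator of $Z$ as an integral over $x\in\mathbb C^N$, and the numerator as an integral over anticommuting variables, normalized by $\int d[\xi]\prod_a\bar\xi_a\xi_a=1$:

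$$Z=\int\frac{dx}{\pi^N}\,e^{izx^\dagger x}M(x),\qquad M(x)=\int d[\xi]\,e^{-iw\bar\xi\xi}\left\langle e^{-ix^\dagger Hx+i\bar\xi H\xi}\right\rangle .\tag{3.1}$$

The interchange of average and integral is allowed because $\operatorname{Im}z>0$ and $\langle|\det(w-H)|\rangle<\infty$. As in Shamis (2013), the commuting variables will be reduced directly to their invariants.

We have $M(e^{i\varphi}Ox)=M(x)$ for real orthogonal $O$. By the singular value decomposition of the $N\times2$ matrix $X=\sqrt2(\operatorname{Re}x,\operatorname{Im}x)$, we may therefore take

$$x=\left(\sqrt{s_1/2},\ i\sqrt{s_2/2},\ 0,\dots,0\right)^T,\tag{3.2}$$

where $s_1,s_2$ are the eigenvalues of $X^TX$. Put

$$\sigma=x^\dagger x=\tfrac12(s_1+s_2),\qquad \eta=x^Tx=\tfrac12(s_1-s_2).$$

The eigenvalue density of real $2\times2$ Wishart matrices gives the volume element

$$\frac{dx}{\pi^N}\ \longrightarrow\ \frac{|s_1-s_2|\,(s_1s_2)^{(N-3)/2}}{8\,(N-2)!}\,ds_1\,ds_2,\qquad s_1,s_2>0 .\tag{3.3}$$

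The average in (3.1) factorizes. By (2.2), the matrix $H_0$ contributes

$$\exp\left[-\frac v2(\sigma^2+\tau\eta^2)+v\,\bar\xi\,(xx^\dagger+\tau\bar xx^T)\,\xi+\frac v2(\bar\xi\xi)^2\right].\tag{3.4}$$

For a scatterer we have $e^{\kappa_l\bar\xi\psi_l\psi_l^\dagger\xi}=1+\kappa_l\bar\xi\psi_l\psi_l^\dagger\xi$. The remaining weight is $e^{-\kappa_l\phi^\dagger\phi/2}$, where $\phi=(x^\dagger\psi_l,\psi_l^\dagger x)^T$. The required covariances are

$$\Sigma_l=\langle\phi\phi^\dagger\rangle=\begin{pmatrix}\sigma&r_l\eta\\ r_l\eta&\sigma\end{pmatrix},\qquad B_l=\langle\psi_l\phi^\dagger\rangle=(x,\ r_l\bar x).$$

Gaussian integration, carried out for $\kappa_l>0$ and continued to $\operatorname{Re}\kappa_l\ge0$, gives the contribution $d_l\,(1+\kappa_l\bar\xi C_l\xi)$, with

$$\begin{aligned}d_l&=[1+\kappa_l(\sigma+r_l\eta)]^{-1/2}\,[1+\kappa_l(\sigma-r_l\eta)]^{-1/2},\\ C_l&=\mathbf 1-\kappa_lB_l(\mathbf 1+\kappa_l\Sigma_l)^{-1}B_l^\dagger .\end{aligned}\tag{3.5}$$

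The matrix $C_l$ differs from $\mathbf 1$ only in its upper left $2\times2$ block. The last $N-2$ components of $\xi$ thus enter only through $t=\sum_{a>2}\bar\xi_a\xi_a$. Integrating over them extracts $(N-2)!$ times the coefficient of $t^{N-2}$.

From now on $x$, $\xi$ and $C_l$ are restricted to the first two coordinates. Define the $2\times2$ matrices

$$A_0=(vt-iw)\mathbf 1+v\,(xx^\dagger+\tau\bar xx^T),\qquad A_l=\frac{\kappa_l\,C_l}{1+\kappa_lt}\quad(l\ge1).\tag{3.6}$$

The part of the integrand that depends on the anticommuting variables is

$$\frac1{g_w(t)}\;e^{\bar\xi A_0\xi+v(\bar\xi\xi)^2/2}\prod_{l=1}^L(1+\bar\xi A_l\xi).$$

For $y=\bar\xi A\xi$ with two components, $1+y=e^{y-y^2/2}$ and $\int d[\xi]\,y^2/2=\det A$. The last integration therefore yields $Q(t)/g_w(t)$, where

$$Q(t)=\det\Big(\sum_{l=0}^LA_l\Big)+v-\sum_{l=1}^L\det A_l .\tag{3.7}$$

Collecting the factors, we obtain the first main result.

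**Theorem 1.** *In the model (2.1)–(2.3), for $N\ge2$, $L\ge0$ and $\operatorname{Im}z>0$,*

$$Z(z,w)=\frac18\int_0^\infty\!\!\int_0^\infty ds_1\,ds_2\,|s_1-s_2|\,(s_1s_2)^{\frac{N-3}2}\,e^{iz\sigma-\frac v2(\sigma^2+\tau\eta^2)}\Big(\prod_{l=1}^Ld_l\Big)\operatorname*{Res}_{t=0}\frac{Q(t)}{f(t)} .\tag{3.8}$$

*If $v>0$, then $\pi\rho(E)$ is the real part of the same integral at $z=w=E$, with an additional factor $\sigma$ in the integrand.*

The integral converges absolutely. Indeed $|d_l|\le1$ and $\|(\mathbf 1+\kappa_l\Sigma_l)^{-1}\|\le1$, so the residue grows at most polynomially in $s_1,s_2$. No supermatrix has been diagonalized, and hence there are no boundary terms.

## 4. The density of states for intact symmetry

Let $\tau=r_l=1$. Then

$$xx^\dagger+\bar xx^T=\operatorname{diag}(s_1,s_2),\qquad C_l=\operatorname{diag}\Big(\frac1{1+\kappa_ls_1},\frac1{1+\kappa_ls_2}\Big).$$

Write $[F]_-$ for the sum of the negative powers in the Laurent series of $F$ at the origin, and $[F]_+=F-[F]_-$. Put

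$$U(s)=f(s)\,[1/f]_-(s)=g_w(s)\sum_{k=0}^{N-2}c_ks^k,\qquad h(s)=s^{\frac{N-1}2}g_w(s)^{\frac12},\tag{4.1}$$

so that $h^2=f$. We also need

$$\mu(s)=\frac{sf'(s)}{f(s)}=N-1+iws-vs^2-\sum_l\frac{\kappa_ls}{1+\kappa_ls}.$$

Denote the divided differences of $\mu$ by $\mu[t,s]$ and $\mu[t,s_1,s_2]$. The diagonal elements of $\sum_{l\ge0}A_l$ are $-\mu[t,s_1]$ and $-\mu[t,s_2]$. Moreover

$$\mu[t,s_1,s_2]=-v+\sum_l\frac{\kappa_l^2}{(1+\kappa_lt)(1+\kappa_ls_1)(1+\kappa_ls_2)} .$$

Equation (3.7) thus becomes

$$Q(t)=\mu[t,s_1]\,\mu[t,s_2]-\partial_t\big(t\,\mu[t,s_1,s_2]\big).\tag{4.2}$$

A derivative has no residue. In $\operatorname{Res}Q/f$ we may therefore replace $Q$ by

$$\mu[t,s_1]\,\mu[t,s_2]-\mu(t)\,\mu[t,s_1,s_2]=\frac{\mu(s_1)\,\mu[t,s_2]-\mu(s_2)\,\mu[t,s_1]}{s_1-s_2}.\tag{4.3}$$

The equality follows on inserting $\mu(s_j)=\mu(t)+(s_j-t)\mu[t,s_j]$ on the right.

Next we use $\operatorname{Res}_{t=0}F(t)/(s-t)=[F]_-(s)$ and $\mu/f=-s(1/f)'$. They give

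$$\operatorname*{Res}_{t=0}\frac{\mu[t,s]}{f(t)}=\mu(s)\,[1/f]_-(s)+s\,[1/f]_-'(s)=\frac{s\,U'(s)}{f(s)},$$

whence

$$\operatorname*{Res}_{t=0}\frac{Q}{f}=\frac{s_1s_2}{f(s_1)f(s_2)}\ \frac{f'(s_1)U'(s_2)-f'(s_2)U'(s_1)}{s_1-s_2}.\tag{4.4}$$

The other factors in the integrand of (3.8) combine to $|s_1-s_2|\,e^{i\delta\sigma}h(s_1)h(s_2)/(s_1s_2)$, where $\delta=z-w$. Since $U=1+O(s^{N-1})$, both $U'/h$ and $h'$ are $O(s^{(N-3)/2})$ at the origin. The two terms of (4.4) can thus be integrated separately. They contribute equally, and

$$Z=\frac12\int_0^\infty\!\!\int_0^\infty ds_1\,ds_2\,\operatorname{sgn}(s_2-s_1)\,e^{i\delta\sigma}\,\frac{U'(s_1)\,h'(s_2)}{h(s_1)} .\tag{4.5}$$

Finally we integrate by parts in $s_2$, using $h(0)=0$. The jump of the sign function produces

$$-\int_0^\infty e^{i\delta s}U'(s)\,ds=1+i\delta\int_0^\infty e^{i\delta s}U(s)\,ds .$$

This proves the second main result.

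**Theorem 2.** *Let $\tau=r_l=1$, $N\ge2$ and $\operatorname{Im}z>0$. For any $L$ and any real couplings, with $\delta=z-w$,*

$$Z(z,w)=1+i\delta\left[\int_0^\infty e^{i\delta s}U(s)\,ds+\frac14\int_0^\infty\!\!\int_0^\infty\operatorname{sgn}(s_1-s_2)\,e^{i\delta\sigma}\,U'(s_1)\frac{h(s_2)}{h(s_1)}\,ds_1\,ds_2\right].\tag{4.6}$$

*In particular, for $v>0$ and with $U,h$ taken at $w=E$,*

$$\rho(E)=\frac1\pi\operatorname{Re}\left[\int_0^\infty U\,ds+\frac14\int_0^\infty\frac{U'(s)}{h(s)}\left(\int_0^sh-\int_s^\infty h\right)ds\right].\tag{4.7}$$

For real $E$ we have $\overline{g_E(s)}=g_E(-s)$ and $\bar c_k=(-1)^kc_k$. The first term of (4.7) is therefore

$$\sum_{k=0}^{N-2}\frac{c_k}{2\pi}\int_{-\infty}^\infty s^kg_E(s)\,ds .\tag{4.8}$$

This is Stöckmann's sum for $N-1$ levels, at the same $v$ and the same couplings. Apart from this shift, the whole effect of time-reversal symmetry lies in the second term. A structure of this kind is known for the classical orthogonal ensembles, where it follows from skew-orthogonal polynomials (Adler *et al* 2000).

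As a check, take $H=0$ and $z=w=i$. The two terms in the bracket of (4.6) are then $N-1$ and $1$, in agreement with $G(z)=N/z$.

## 5. A billiard of fixed shape

Since the $\lambda_l$ and $r_l$ are arbitrary, the average over $H_0$ can be dispensed with. Let $H_0=\operatorname{diag}(E_1^0,\dots,E_N^0)$ be fixed, and let $H=H_0+\lambda\Psi\Psi^\dagger$ with $\lambda>0$ and $L\ge2$. The entries of the $N\times L$ matrix $\Psi$ are independent centred Gaussian variables with $\langle|\Psi_{al}|^2\rangle=1$ and $\langle\Psi_{al}^2\rangle=r_a\in[0,1]$. Each wave function may thus have its own degree of symmetry breaking.

For real $E$ outside the spectrum of $H_0$ put $\tilde H=\Psi^\dagger(E-H_0)^{-1}\Psi$. The matrix

$$\begin{pmatrix}H_0-E&\Psi\\ \Psi^\dagger&-\lambda^{-1}\mathbf 1\end{pmatrix}$$

has the Schur complements $H-E$ and $\tilde H-\lambda^{-1}$. Let $\mathcal N_A(y)$ be the number of eigenvalues of $A$ strictly below $y$. Counting the negative eigenvalues of the block matrix in both ways gives

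$$\langle\mathcal N_H(E)\rangle=\mathcal N_{H_0}(E)-L+\langle\mathcal N_{\tilde H}(1/\lambda)\rangle .\tag{5.1}$$

The matrix $\tilde H$ is of the form (2.1), with $v=0$, with $L$ levels, and with $N$ scatterers of strengths $(E-E_a^0)^{-1}$. Theorems 1 and 2, followed by Stieltjes inversion, therefore give the mean counting function for any unperturbed spectrum.

## 6. Rational Dyson index

We return to random $H_0$ and to pure symmetry classes, and write $\theta=\beta/2$. Let $J_\theta$ be the multivariate Bessel function of type A with multiplicity $\theta$. For $\beta=1,2,4$ it is the average of $\exp\operatorname{Tr}(SOHO^\dagger)$ over the orthogonal, unitary or symplectic group. In these cases Gaussian integration shows that the levels $\mathbf E=(E_1,\dots,E_N)$ satisfy

$$\langle J_\theta(-i\theta s,\mathbf E)\rangle=\prod_{k=1}^Ng_0(s_k)^\theta,\qquad s\in\mathbb R^N .\tag{6.1}$$

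For $\beta=4$ the entries are quaternions, again with $\langle|(H_0)_{12}|^2\rangle=v$ and $\langle|\psi_{la}|^2\rangle=1$, and each Kramers pair is counted once.

For every $\theta>0$ there is exactly one probability law of ordered levels obeying (6.1) (Assiotis and Najnudel 2021, theorem 1.13 and remark 1.14). It defines the model for general $\beta$, with $G(z)=\langle\sum_k(z-E_k)^{-1}\rangle$.

Let $\Delta$ denote the Vandermonde determinant. For a Schwartz function $F$ on $\mathbb R_+^m$ and $\operatorname{Re}a>(m-1)\theta$ put

$$\begin{aligned}R_a^m[F]&=\frac1{W_m(a)}\int_{\mathbb R_+^m}F(s)\,|\Delta(s)|^{2\theta}\prod_ks_k^{a-(m-1)\theta-1}\,ds,\\ W_m(a)&=\theta^{-ma}\prod_{k=1}^m\frac{\Gamma(a-(k-1)\theta)\,\Gamma(1+k\theta)}{\Gamma(1+\theta)} .\end{aligned}\tag{6.2}$$

We use two properties of these Riesz distributions (Rösler 2020, theorem 5.2 and section 5):

$$R_a^m[J_\theta(-\theta s,y)]=\prod_ky_k^{-a}\quad(\operatorname{Re}y_k>0),\qquad R_a^m[F]=R_{a+1}^m[\mathcal DF].\tag{6.3}$$

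Here $\mathcal D=\prod_k(-T_k/\theta)$, with the Dunkl operators

$$T_k=\partial_k+\theta\sum_{j\ne k}\frac{1-\pi_{kj}}{s_k-s_j},$$

where $\pi_{kj}$ exchanges $s_k$ and $s_j$. By analyticity the second relation in (6.3) also holds for complex $\theta$. It continues $R_a^m$ to a tempered distribution that is holomorphic in $a\in\mathbb C$ and $\operatorname{Re}\theta>0$.

Take $m=N$ and $y_k=-i(z-E_k)$. Then $J_\theta(-\theta s,y)=e^{i\theta z\sum s_k}J_\theta(-i\theta s,\mathbf E)$, and the last factor has modulus at most one. We may thus average (6.3) by means of (6.1):

$$\Phi(a,\theta):=R_a^N\Big[\prod_kg_z(s_k)^\theta\Big]=\Big\langle\prod_k\big(-i(z-E_k)\big)^{-a}\Big\rangle .\tag{6.4}$$

For real $\theta$ this identity extends analytically to all $\operatorname{Re}a>0$. The function $\Phi$ itself is holomorphic for $a\in\mathbb C$ and $\theta$ in the sector

$$S_z=\{\theta:\operatorname{Re}\theta>0,\ \operatorname{Im}(\theta z)>0\},$$

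which contains the positive axis. Differentiating (6.4) and using dominated convergence, we find $-a^{-1}\partial_z\Phi\to G$ as $a\downarrow0$. Hence $\partial_z\Phi(0,\theta)=0$, first for real $\theta$ and then throughout $S_z$. It follows that

$$-a^{-1}\partial_z\Phi\ \text{ is holomorphic on }\mathbb C\times S_z,\ \text{ and equals }G(z)\text{ at }a=0,\ \theta>0 .\tag{6.5}$$

Now fix coprime $p,q\ge1$, and put $\theta_0=p/q$ and $n=N-q\ge0$. We approach the point $(0,\theta_0)$ along the line $a=q\theta-p$, on which the number of integrations can be reduced. Forrester and Zuk (1996) used a related continuation of Dotsenko–Fateev integrals. The use of $p+q$ variables at rational coupling is familiar from Ha (1994).

Let $\langle\cdot\rangle_t$ be the normalized average over $t_1,\dots,t_p$ on a small circle about the origin, with weight $|\Delta(t)|^{2/\theta}$. If $F$ is a power series, only its terms of degree $np$ contribute to $\langle F\prod_jt_j^{-n}\rangle_t$. This expression is therefore also defined for formal series. For a Schwartz function $u$ on $\mathbb R_+$ with $u(0)=1$, set $\gamma=\theta(n+1)+p-1$ and

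$$\mathcal I[u;F]=\int_{\mathbb R_+^q}ds\,|\Delta(s)|^{2\theta}\prod_{k=1}^qs_k^\gamma\,u(s_k)\left\langle F(s,t)\prod_{j=1}^p\frac{t_j^{-n}\,u(t_j)^{-1/\theta}}{\prod_k(s_k-t_j)^2}\right\rangle_t .\tag{6.6}$$

Here $F$ is a polynomial, and $u(t)$ stands for the Taylor series of $u$. The average is a Laurent polynomial in $s$, with poles of order at most $(n+2)p$ in each variable. The integral consequently converges for $\theta>p$.

In the appendix we prove that, for $\theta>p$ and $a=q\theta-p$,

$$R_a^N\Big[\prod_ku(s_k)\Big]=a\,K(\theta)\,\mathcal I[u;1],\qquad K(\theta)=\frac{\prod_{j=0}^{p-1}(1+j/\theta)_n\ \prod'(k\theta-j)}{\theta^{pq}\,W_q(\theta N)} .\tag{6.7}$$

The symbol $(y)_n$ is the rising factorial. The primed product runs over $1\le k\le q$, $1\le j\le p$, with $(k,j)=(q,p)$ omitted. Taking $u=g_z^\theta$ and differentiating gives

$$-a^{-1}\partial_z\Phi=-iK(\theta)\,\mathcal J(\theta),\qquad \mathcal J(\theta)=\mathcal I\Big[g_z^\theta;\ \theta\sum_ks_k-\sum_jt_j\Big].\tag{6.8}$$

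To continue $\mathcal J$ down to $\theta_0$, let $F_\theta(s)$ be the $t$ average occurring in $\mathcal J$, multiplied by $\prod_ks_k^{(n+2)p}g_z(s_k)^\theta$. This is a polynomial times $\prod_kg_z(s_k)^\theta$, and it is holomorphic in $\theta\in S_z$. With $\ell=(n+1)p$ we have $\mathcal J=W_q(\theta N-\ell)\,R^q_{\theta N-\ell}[F_\theta]$. Applying the second relation in (6.3) $\ell$ times yields $\mathcal J=\mathcal A/\mathcal B$, where

$$\begin{aligned}\mathcal A(\theta)&=\int_{\mathbb R_+^q}|\Delta(s)|^{2\theta}\prod_ks_k^{\theta(n+1)-1}\ \mathcal D^\ell F_\theta(s)\,ds,\\ \mathcal B(\theta)&=\prod_{k=1}^q\prod_{j=1}^{\ell}\Big(n+k-\frac j\theta\Big).\end{aligned}\tag{6.9}$$

The integral converges absolutely throughout $S_z$, as does its $\theta$ derivative. Exactly one of the numbers $n+1,\dots,n+q$ is divisible by $q$, and $\theta_0(n+q)\le\ell$. Hence $\mathcal B$ has a simple zero at $\theta_0$.

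The constant $K(\theta_0)$ is non-zero because $p$ and $q$ are coprime. It is independent of $N$, since raising $N$ by one multiplies both numerator and denominator by $\theta_0^{-p}(\theta_0(n+1))_p$. We may therefore evaluate it at $n=0$. Equations (6.5), (6.8) and (6.9) now give the following result.

**Theorem 3.** *Consider the model (6.1) with $\beta=2p/q$, $p$ and $q$ coprime, $N\ge q$ and $\operatorname{Im}z>0$. The continuation of $\mathcal J$ is regular at $\theta_0=p/q$, and*

$$G(z)=-iK_{pq}\,\mathcal J(\theta_0)=-iK_{pq}\,\frac{\mathcal A'(\theta_0)}{\mathcal B'(\theta_0)},\tag{6.10}$$

*where*

$$K_{pq}={\prod}'(k\theta_0-j)\ \prod_{k=1}^q\frac{\Gamma(1+\theta_0)}{\Gamma(k\theta_0)\,\Gamma(1+k\theta_0)} .$$

*If $v>0$, then $\rho(E)=\pi^{-1}K_{pq}\operatorname{Re}\mathcal J(\theta_0)$, evaluated at $z=E$.*

For odd $\beta$ this is a double integral, whatever $N$ and $L$. For even $\beta$ we have $q=1$ and $K_{p1}=1$. The lowest power of $s$ in the integrand of $\mathcal J$ is then $s^{(\theta-p)N}$, so one may put $\theta=p$ directly. The case $p=1$ is Stöckmann's formula.

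For $\beta=4$ we use

$$\frac{2s-t_1-t_2}{(s-t_1)^2(s-t_2)^2}=\frac{(s-t_1)^{-2}-(s-t_2)^{-2}}{t_1-t_2}$$

and, for $j+k=2n+1$,

$$\left\langle\frac{t_1^jt_2^k-t_1^kt_2^j}{(t_1t_2)^n(t_1-t_2)}\right\rangle_t=\frac12\int_0^\pi\sin\big((j-k)\varphi\big)\,d\varphi=\frac1{j-k}.$$

Expanding in $t_1,t_2$, with the $c_k$ taken at $w=z$, we find for the symplectic class

$$G(z)=-i\sum_{\substack{j,k\ge0\\ j+k\le2N-1}}\frac{2N-j-k}{2N-1-2k}\,c_jc_k\int_0^\infty s^{j+k}g_z(s)^2\,ds .\tag{6.11}$$

## 7. The strong coupling limit

We now use theorem 2 to examine the neighbourhood of $L=N$. Fix $v>0$ and an integer $\nu$, and let

$$L=N+\nu,\qquad\lambda_l=N,\qquad N\to\infty .\tag{7.1}$$

In Stöckmann's normalization this corresponds to $\lambda=\lambda_0N^{3/2}$, with energies measured in units of $\lambda/N$ and $v=(\pi\lambda_0)^{-2}$. For complex matrices and $\nu\ge0$, this scaling was studied by Claeys and Doeraene (2016).

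A constant factor in $f$ does not affect (4.7). We may thus replace $f$ by

$$f_N(s)=s^{-\nu-1}\Big(1-\frac i{Ns}\Big)^{-L}e^{iEs-vs^2/2},$$

which has the limit

$$f_\infty(s)=s^{-\nu-1}\,e^{\,i/s+iEs-vs^2/2}.\tag{7.2}$$

Let $h_N=f_N^{1/2}$ and $U_N=f_N[1/f_N]_-$. The function $h_N$ is analytic and non-zero in the closed fourth quadrant, apart from the origin. At the origin the integrands in (4.7) are $O(|s|^{-1/2})$. All integrations can therefore be moved to a path $\mathcal C$ that runs straight from $0$ to $-i$, along the unit circle through the fourth quadrant to $1$, and then along the real axis to $+\infty$.

The functions $1/f_N$ are holomorphic for $s\ne0$ and converge there locally uniformly to $1/f_\infty$. By Cauchy's formula, $[1/f_N]_-$ converges uniformly for $|s|\ge1$, and $[1/f_N]_+$ uniformly for $|s|\le1$. The same holds for their derivatives. On each part of $\mathcal C$ we use the appropriate form of

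$$\begin{aligned}U_N&=f_N\,[1/f_N]_-=1-f_N\,[1/f_N]_+,\\ U_N'/h_N&=2h_N'\,[1/f_N]_-+h_N\,[1/f_N]_-'=-2h_N'\,[1/f_N]_+-h_N\,[1/f_N]_+' .\end{aligned}\tag{7.3}$$

It remains to bound $h_N$ and $h_N'$. The constants below are uniform for large $N$ and bounded complex $E$.

(i) On the part of $\mathcal C$ with $|s|\ge1$ we have $|1-i/(Ns)|\ge1$. Hence

$$|h_N|+|h_N'|\le C|s|^Ce^{C|s|-v|s|^2/4}.$$

(ii) For $s=-iy$ with $0<y\le1$, and any fixed integer $k\ge0$,

$$\Big(1+\frac1{Ny}\Big)^L\ge\binom Lk(Ny)^{-k}\ge\frac{y^{-k}}{2\,k!}$$

once $N$ is large. Also $|f_N'/f_N|\le Cy^{-2}$. Choosing $k\ge\nu+5$ shows that $h_N$ and $h_N'$ are uniformly bounded on this segment.

Dominated convergence now applies to both terms of (4.7).

**Theorem 4.** *Let $\tau=r_l=1$, and fix $v>0$ and $\nu\in\mathbb Z$. In the limit (7.1) the density of states converges, locally uniformly in $E$, to the real-analytic function*

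$$\rho_{\nu,v}(E)=\frac1\pi\operatorname{Re}\left[\int_{\mathcal C}U_\infty\,ds+\frac14\int_{\mathcal C}\frac{U_\infty'(s)}{h_\infty(s)}\left(\int_0^sh_\infty-\int_s^\infty h_\infty\right)ds\right].\tag{7.4}$$

*Here $U_\infty=f_\infty[1/f_\infty]_-$, the root $h_\infty=f_\infty^{1/2}$ is continuous along $\mathcal C$, and the inner integrals follow $\mathcal C$.*

On this scale a single formula describes $L<N$, $L=N$ and $L>N$. The difference $L-N$ enters only as the exponent in (7.2).

## 8. Discussion

For the density of states, neither fully broken time-reversal symmetry nor equal couplings are needed for an exact solution. The reason is that one complex vector spans at most a real plane. Outside this plane the anticommuting variables produce the same function $1/g_w$ for every degree of symmetry breaking, and inside it only $2\times2$ determinants remain. In section 6 no matrix model is available in general, and the continuation in $\beta$ takes over the role of supersymmetry.

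Three limitations should be kept in mind.

(i) The theorems concern the Gaussian model. Its relation to an actual billiard still rests on the conjectures of Berry (1977) and of Bohigas *et al* (1984). Section 5 avoids the second conjecture, but not the first.

(ii) For irrational $\beta$ we have only the $N$-fold representation (6.4), (6.5).

(iii) We have not calculated level correlations or wave function statistics. No statement about localization follows from theorem 4.

## Appendix. Reduction of the number of integrations

We prove (6.7) for real $\theta>p$ and $a=q\theta-p$. The tool is the known fact that ordinary and supersymmetric eigenvalue integrals obey the same loop equations (Alvarez-Gaumé and Mañes 1991; for general $\beta$ see Cassia *et al* 2021). Related dualities appear in Desrosiers and Liu (2015).

*Loop equations.* Let $u_0(s)=e^{-\theta s}$. Denote the variables $s_k,t_j$ collectively by $y_\alpha$. Assign the charge $e_\alpha=1$ to each $s_k$ and $e_\alpha=-1/\theta$ to each $t_j$, and put $P_m=\sum_\alpha e_\alpha y_\alpha^m$.

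Note that $\gamma/\theta=n+1+(p-1)/\theta$. Up to a locally constant factor, the measure in $\mathcal I[u_0;\cdot\,]$ is therefore

$$\prod_{\alpha<\alpha'}(y_\alpha-y_{\alpha'})^{2\theta e_\alpha e_{\alpha'}}\prod_\alpha y_\alpha^{\gamma e_\alpha}\,e^{-\theta e_\alpha y_\alpha}\,dy_\alpha .\tag{A.1}$$

Let $F$ be a polynomial in $P_1,P_2,\dots$, and let $m\ge0$. The integral of $\sum_\alpha\partial_\alpha(y_\alpha^{m+1}F\times\text{density})$ vanishes, for the following reasons.

- For the $t_j$, fix $s$ and take a circle of radius less than $\min_ks_k$. The weight is periodic and absolutely continuous in each angle.
- For the $s_k$, perform the $t$ average first. The boundary term at the origin vanishes because $\gamma+1-(n+2)p=(n+1)(\theta-p)>0$.

Carry out the derivatives and use $1-\theta e_\alpha^2=(1-\theta)e_\alpha$, which holds for both charges. For $\mathcal L[F]=\mathcal I[u_0;F]$ one finds

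$$\theta\,\mathcal L[P_{m+1}F]=\mathcal L\Big[V_mF+\sum_{j\ge1}jP_{j+m}\frac{\partial F}{\partial P_j}\Big],\tag{A.2}$$

where

$$V_m=\theta\sum_{j=0}^mP_jP_{m-j}+\big[\gamma+(1-\theta)(m+1)\big]P_m .$$

In terms of $c=\theta P_0$ and $b=\gamma+1-\theta+c$ this reads

$$V_0=\frac{bc}\theta,\qquad V_m=\big[b+c+(1-\theta)m\big]P_m+\theta\sum_{j=1}^{m-1}P_jP_{m-j}\quad(m\ge1).\tag{A.3}$$

These expressions are symmetric in $b$ and $c$. In the present case $(b,c)=(\theta N,a)$.

The same calculation applies to the functional $F\mapsto R_a^N[F\prod_ku_0(s_k)]$, with $N$ unit charges and $\gamma$ replaced by $a-(N-1)\theta-1$. It is valid for large $a$, and then for all $a$ by continuation. Now $(b,c)=(a,\theta N)$, and the functional has the value $1$ at $F=1$.

Equation (A.2) determines a functional from its value at $F=1$, by induction on the degree. Therefore

$$\mathcal I[u_0;F]=\mathcal I_0\,R_a^N\Big[F\prod_ku_0(s_k)\Big],\qquad\mathcal I_0=\mathcal I[u_0;1].\tag{A.4}$$

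*General $u$.* First let $u(s)=u_0(s)\,\omega(\epsilon s)$, where $\omega$ is a polynomial with $\omega(0)=1$. Write $\log\omega(s)=\sum_{m\ge1}\omega_ms^m$. As formal series in $\epsilon$,

$$\prod_\alpha\omega(\epsilon y_\alpha)^{e_\alpha}=\exp\sum_{m\ge1}\omega_m\epsilon^mP_m .$$

By (A.4), the identity

$$\mathcal I[u;1]=\mathcal I_0\,R_a^N\Big[\prod_ku(s_k)\Big]\tag{A.5}$$

holds in every order of $\epsilon$. Both sides are polynomials in $\epsilon$, so it holds exactly.

The polynomial multiples of $u_0$ are dense in the Schwartz space of the half-line. Indeed, a tempered distribution on $[0,\infty)$ that annihilates them has a Laplace transform vanishing to infinite order at $\theta$, and is thus zero. Both sides of (A.5) are continuous in $u$, since the $t$ average depends polynomially on finitely many derivatives of $u$ at the origin. Hence (A.5) holds for every Schwartz function with $u(0)=1$.

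*Normalization.* Choose $\omega(s)=(1+s)^p$ and compare the coefficients of the highest power, $\epsilon^{Np}$. On the right of (A.5) the coefficient is $\mathcal I_0$ times

$$\theta^{-Np}\prod_{k=0}^{N-1}(a-k\theta)_p=(-1)^{np}\,\theta^{-pq}\prod_{j=1}^p(j/\theta)_n\ \prod_{k=1}^q\prod_{j=1}^p(k\theta-j).\tag{A.6}$$

Here the first expression is the continuation of $W_N(a+p)/W_N(a)$.

On the left, the full degree $np$ in $t$ must come from $\prod_j(1+\epsilon t_j)^{-p/\theta}$. The $s$ and $t$ integrations then separate, and the coefficient is

$$W_q(\theta N)\,\Big\langle\prod_jt_j^{-n}(1+t_j)^{-p/\theta}\Big\rangle_t .\tag{A.7}$$

The Morris integral (Forrester 2010, section 4.1) states that

$$\Big\langle\prod_jt_j^{-n}(1+t_j)^{A+n}\Big\rangle_t=\prod_{j=0}^{p-1}\frac{(1+A+j/\theta)_n}{(1+j/\theta)_n}$$

for integers $A\ge0$. Both sides are polynomials in $A$, so we may put $A=-n-p/\theta$. The numerator becomes $(-1)^{np}\prod_{j=1}^p(j/\theta)_n$. Equating (A.7) with $\mathcal I_0$ times (A.6) gives $\mathcal I_0=1/(aK(\theta))$. Together with (A.5), this proves (6.7). ∎
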